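# The relaxed loss of the deep neural network/meshfree method for two-phase flow interface problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep neural network (DNN)/meshfree method of Zhu, Hu and Sun couples two Navier–Stokes flows by penalizing the kinematic and the dynamic interface conditions in $L^2$. In this paper, we determine which interface conditions this loss enforces on limits of networks. For any two distinct fluids, any smooth stationary interface in two or three dimensions, and any weights, we compute the lower semicontinuous envelope of the loss under strong $L^2$ convergence of the velocity and of the time-integrated pressure. Every term is preserved except the dynamic one. Its tangential part disappears, and its normal part becomes a one-sided penalty of linear growth whose slope is proportional to the jump of $1/\rho$. Consequently, the velocity of a flow driven by an arbitrary spurious surface force is a limit of networks whose loss tends to zero. Penalizing the total momentum flux instead of the traction restores lower semicontinuity. Two explicit examples illustrate the results.

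## 1. Introduction

Two viscous fluids in contact interact through a kinematic condition on their velocities and a dynamic condition on their tractions. Finite element methods usually build the second condition into the weak formulation. Physics-informed neural networks (PINNs) [3] instead treat each condition as one more residual in a least-squares (LS) functional. Building on a method for elliptic interface problems [2], Zhu, Hu and Sun [1] use one network in each phase and penalize both interface residuals in $L^2$.

The error analysis in [1] follows the framework of [4] and bounds the velocity error by a power of the loss. Its constants depend on norms of derivatives of the trained networks, as do those in the analysis of domain-decomposed PINNs for a single fluid [5]. Energy estimates have since been obtained for moving interfaces [6] and for a heat–wave model of fluid-structure interaction [7]. For several linear equations, estimates with network-independent constants are available, and there $L^2$ penalties only weaken the norm of convergence [8]. Known counterexamples such as those in [9] exploit the gap between the sampled and the continuous loss. The closest point of view to ours is that of Gazoulis, Gkanis and Makridakis [10]. They study linear problems by $\Gamma$-convergence and point out that nonlinear problems also require lower semicontinuity of the loss.

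In this work, we ask the following question. If a sequence of networks converges strongly and its continuous loss tends to zero, which interface conditions does the limit satisfy? The answer is encoded in the lower semicontinuous envelope, or relaxation [11], of the loss. To our knowledge this envelope has not been studied for interface problems, and we compute it exactly (Theorem 3.1). The kinematic condition survives. The $d$ equations of the dynamic condition collapse to a single inequality, which is void when the densities agree. Larger weights and more sampling points do not change this conclusion.

The cause is the convective momentum flux through the interface, which is quadratic in velocity traces that the loss does not control. Our upper bound uses two explicit boundary layers. The first is oscillatory and produces a mean force. This is the classical mechanism of steady streaming [12], and cancelling a residual by the mean of a quadratic term is an idea borrowed from convex integration [13]. The second layer spreads a weak blowing over many time scales, in the spirit of the logarithmic cutoff of capacity theory, and produces any tangential force at no cost. Combining the two gives the sharp constant in the normal direction. We also show that penalizing the total flux, as conservative PINNs do [14], gives a lower semicontinuous loss.

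Section 2 recalls the model and the loss. Section 3 states the results, and Section 4 contains the analysis. Two examples are given in Section 5, and Section 6 concludes.

## 2. Model description

### 2.1. The two-phase flow interface problem

Let $d\in\{2,3\}$, and let $\Omega,\Omega_1,\Omega_2\subset\mathbb R^d$ be bounded Lipschitz domains. We assume that $\Omega$ is the disjoint union of $\Omega_1$, $\Omega_2$ and a smooth hypersurface $\Gamma=\Omega\cap\partial\Omega_1=\Omega\cap\partial\Omega_2$, and that each $\partial\Omega_i$ is smooth outside a closed set of surface measure zero. This covers the immersed and the back-to-back configurations of [1]. Let $n_i$ be the outward unit normal of $\Omega_i$, and set
$$Q_i:=\Omega_i\times(0,T),\qquad \Sigma:=\Gamma\times(0,T),\qquad n:=n_1=-n_2\ \text{ on }\Gamma .$$

The fluid in $\Omega_i$ has constant density $\rho_i>0$, constant viscosity $\mu_i>0$, velocity $v_i$ and pressure $p_i$. Its stress is $\sigma_i=-p_iI+2\mu_iD(v_i)$, where $D$ is the symmetric gradient, and we put $\nu_i:=\mu_i/\rho_i$. For $u=(v_1,p_1,v_2,p_2)$, the momentum, kinematic and dynamic residuals are
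$$F_i(u):=\rho_i(\partial_tv_i+v_i\cdot\nabla v_i)-\nabla\cdot\sigma_i-f_i,$$
$$K(u):=v_1-v_2-g_1,\qquad H(u):=\sigma_1n_1+\sigma_2n_2-g_2 .$$
The interface problem requires $F_i=0$ and $\nabla\cdot v_i=0$ in $Q_i$, $K=H=0$ on $\Sigma$, $v_i=v_i^b$ on $\partial\Omega_i\setminus\Gamma$, and $v_i(\cdot,0)=v_i^0$. All data are assumed to be square integrable.

### 2.2. The least-squares formulation

We write $\|\cdot\|$ for the $L^2$ norm of a function over the set on which it is defined. For positive weights, let
$$\mathcal R_0(u):=\sum_{i=1}^2\Big[\omega_{\mathcal L_i}\big(\|F_i(u)\|^2+\|\nabla\cdot v_i\|^2\big)+\omega_{\mathcal B_i}\|v_i-v_i^b\|^2+\omega_{\mathcal I_i}\rho_i\|v_i(\cdot,0)-v_i^0\|^2\Big]+\omega_K\|K(u)\|^2,$$
$$\mathcal R(u):=\mathcal R_0(u)+\omega_H\|H(u)\|^2 .$$
The LS functional of [1] is the case $\omega_K=\omega_H$. As there, it is defined on
$$\mathbb V:=\prod_{i=1}^2H^1(0,T;H^2(\Omega_i))^d\times L^2(0,T;H^1(\Omega_i)).$$
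Since $H^2(\Omega_i)\subset L^\infty(\Omega_i)$, the functional $\mathcal R$ is continuous on $\mathbb V$. We call $u$ *smooth* if $(v_i,p_i)$ is smooth on $\overline{Q_i}$ for $i=1,2$. Such elements are dense in $\mathbb V$.

By a *network* we mean a pair of fully connected $\tanh$ networks, one for each phase, of a fixed depth and arbitrary width. With one hidden layer, these approximate every smooth function in $C^3$ on compact sets [15, Theorem 4.1]. Further layers can approximate the identity, because $\eta^{-1}\tanh(\eta x)\to x$ in $C^3_{\rm loc}$ as $\eta\to0$. Hence networks are dense in $\mathbb V$.

## 3. The relaxed loss functional

We measure convergence in the norm
$$\|u\|_{\mathbb X}^2:=\sum_{i=1}^2\Big(\|v_i\|_{L^2(Q_i)}^2+\Big\|\int_0^tp_i\,\mathrm dt'\Big\|_{L^2(Q_i)}^2\Big).$$
The relaxed loss at $u\in\mathbb V$ is
$$\overline{\mathcal R}(u):=\inf\Big\{\liminf_{j\to\infty}\mathcal R(u^j):\ u^j\in\mathbb V,\ \|u^j-u\|_{\mathbb X}\to0\Big\}.$$
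It is the largest functional below $\mathcal R$ that is lower semicontinuous for $\|\cdot\|_{\mathbb X}$. By density and a diagonal argument, the infimum is attained along a sequence of networks.

Let
$$\kappa:=\frac1{\rho_1}-\frac1{\rho_2},\qquad h_*:=\frac{\omega_K|\kappa|}{2\omega_H},$$
and define, for $h\in\mathbb R$,
$$\Phi(h):=\min_{s\in\mathbb R}\big\{\omega_H(h+s)^2+\omega_K(\kappa s)_+\big\}=\begin{cases}0,&\kappa h\ge0,\\ \omega_Hh^2,&\kappa h<0,\ |h|\le h_*,\\ \omega_K|\kappa||h|-\omega_Hh_*^2,&\kappa h<0,\ |h|>h_*.\end{cases}\tag{3.1}$$

**Theorem 3.1.** *Assume that $(\rho_1,\mu_1)\ne(\rho_2,\mu_2)$. Then, for every $u\in\mathbb V$,*
$$\overline{\mathcal R}(u)=\mathcal R_0(u)+\int_\Sigma\Phi\big(H(u)\cdot n\big).\tag{3.2}$$

The proof is given in Section 4. The formula identifies all limits in $\mathbb V$ of sequences with vanishing loss.

**Corollary 3.2.** *Assume that $(\rho_1,\mu_1)\ne(\rho_2,\mu_2)$, and let $u\in\mathbb V$.*

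1. *There are networks $u^j$ with $\mathcal R(u^j)\to0$ and $\|u^j-u\|_{\mathbb X}\to0$ if and only if $\mathcal R_0(u)=0$ and*
$$(\rho_2-\rho_1)\,(\sigma_1n_1+\sigma_2n_2-g_2)\cdot n\ge0\quad\text{a.e. on }\Sigma .$$
2. *If $\mathcal R_0(u)=0$, then, whatever $H(u)$ is, there are networks $u^j$ with $\mathcal R(u^j)\to0$ and $v_i^j\to v_i$ in $L^2(Q_i)$.*

*Proof.* The first statement describes the zero set of (3.2). If $\kappa=0$, it implies the second. Otherwise, add a constant $c$ to $p_2$. This leaves $\mathcal R_0$ and the velocities unchanged and adds $c$ to $H\cdot n$. By dominated convergence, $\int_\Sigma\Phi(H\cdot n+c)\to0$ as $\kappa c\to+\infty$. A diagonal sequence completes the proof. ∎

The convective momentum flux through the interface is
$$J(u):=\rho_1(v_1\cdot n)v_1-\rho_2(v_2\cdot n)v_2 .$$

**Theorem 3.3.** *For all densities and viscosities, the functional $\mathcal R_0(u)+\omega_H\|H(u)-J(u)\|^2$ is lower semicontinuous on $\mathbb V$ for $\|\cdot\|_{\mathbb X}$.*

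**Remark 3.4.** The modified loss vanishes at an exact solution precisely when $J=0$ there. This holds if no fluid crosses $\Gamma$, as for a material interface at rest. It also holds if $\rho_1=\rho_2$ and $g_1=0$.

**Remark 3.5.** The assumption that the fluids differ is used only in Proposition 4.8. For identical fluids, the proofs give
$$\mathcal R_0\le\overline{\mathcal R}\le\mathcal R_0+\omega_H\|H\cdot n\|^2 .$$
Thus the tangential balance is still lost, but we do not determine the normal part in that case.

## 4. Relaxation analysis

### 4.1. Abstract framework

For $g\in L^2(\Sigma)^d$, let $\mathcal R^g(u):=\mathcal R_0(u)+\omega_H\|H(u)+g\|^2$, and let $\overline{\mathcal R^g}$ be its relaxation. We define the *cost* $\Pi(h)\in[0,\infty]$ of a surface force $h\in L^2(\Sigma)^d$ as the least number for which
$$\overline{\mathcal R^{g}}(u)\le\overline{\mathcal R^{g+h}}(u)+\Pi(h)\qquad\text{for all }u\in\mathbb V,\ g\in L^2(\Sigma)^d.\tag{4.1}$$

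The cost is subadditive by definition. Moreover, $|\sqrt{\mathcal R^g}-\sqrt{\mathcal R^{g'}}|\le\sqrt{\omega_H}\|g-g'\|$, and this bound passes to the relaxations. Hence $\Pi$ is a supremum of continuous functions and is lower semicontinuous on $L^2(\Sigma)^d$.

The next lemma allows one construction to remove the errors left by another, without estimates that are uniform in both.

**Lemma 4.1.** *Let $h\in L^2(\Sigma)^d$ and $c\ge0$. Suppose that for every smooth $u$ there are $u^j\in\mathbb V$ and $h^j\in L^2(\Sigma)^d$ such that*
$$\|u^j-u\|_{\mathbb X}\to0,\qquad\limsup_j\mathcal R_0(u^j)\le\mathcal R_0(u)+c,$$
$$\|H(u^j)+h^j-H(u)-h\|\to0,\qquad\Pi(h^j)\to0 .$$
*Then $\Pi(h)\le c$.*

*Proof.* For smooth $u$, lower semicontinuity and (4.1) give
$$\overline{\mathcal R^g}(u)\le\liminf_j\overline{\mathcal R^g}(u^j)\le\liminf_j\big(\mathcal R^{g+h^j}(u^j)+\Pi(h^j)\big)\le\mathcal R^{g+h}(u)+c .$$
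The resulting inequality extends to $\mathbb V$ by density. Its left-hand side is lower semicontinuous, so its right-hand side may be relaxed. ∎

### 4.2. The lower bound

**Lemma 4.2.** *Let $u^j,u\in\mathbb V$ satisfy $\|u^j-u\|_{\mathbb X}\to0$ and $\sup_j\mathcal R_0(u^j)<\infty$. Then each residual in $\mathcal R_0(u^j)$ converges weakly in $L^2$ to the corresponding residual of $u$. Moreover, in the sense of distributions on $\Sigma$,*
$$v_i^j\to v_i,\qquad H(u^j)-J(u^j)\to H(u)-J(u).$$

*Proof.* Let $\varphi$ be a smooth vector field on $\overline{Q_i}$ that vanishes near $t=T$. Integration by parts gives
$$\begin{aligned}\int_{Q_i}F_i(u)\cdot\varphi={}&-\mathcal A_i(u,\varphi)-\rho_i\int_{\Omega_i}(v_i\cdot\varphi)\big|_{t=0}\\&+\int_0^T\!\!\int_{\partial\Omega_i}\Big[\big(\rho_i(v_i\cdot n_i)v_i-\sigma_in_i\big)\cdot\varphi+2\mu_iv_i\cdot D(\varphi)n_i\Big],\end{aligned}\tag{4.2}$$
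where
$$\mathcal A_i(u,\varphi):=\int_{Q_i}\Big[\rho_iv_i\cdot\big(\partial_t\varphi+v_i\cdot\nabla\varphi+(\nabla\cdot v_i)\varphi\big)+p_i\nabla\cdot\varphi+2\mu_iv_i\cdot(\nabla\cdot D(\varphi))+f_i\cdot\varphi\Big].$$
The velocities converge strongly in $L^2$. Their divergences are bounded in $L^2$ and therefore converge weakly. After integrating the pressure term by parts in time, we obtain $\mathcal A_i(u^j,\varphi)\to\mathcal A_i(u,\varphi)$.

We now use four classes of test fields in (4.2). Fields with compact support in $Q_i$ identify the weak limit of $F_i(u^j)$. Fields that vanish near $\partial\Omega_i$ then identify the weak limit of the initial values.

Next, take fields that vanish on $\partial\Omega_i$ and are supported near a smooth part of it. On the boundary,
$$2D(\varphi)n_i=a+(a\cdot n_i)n_i,\qquad a:=\partial_{n_i}\varphi,$$
and this vector can be prescribed freely. Thus the velocity traces converge in distributions on the smooth part of $\partial\Omega_i$. This identifies the weak limits of the boundary and kinematic residuals.

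Finally, take $\varphi\in C_c^\infty(\Omega\times(0,T))^d$ and sum (4.2) over $i$. All terms other than $\int_\Sigma(J-H)\cdot\varphi$ are now known to converge, so this term converges as well. ∎

Theorem 3.3 follows from Lemma 4.2 and the weak lower semicontinuity of $L^2$ norms.

**Proposition 4.3.** *For all densities and viscosities, $\overline{\mathcal R}(u)\ge\mathcal R_0(u)+\int_\Sigma\Phi(H(u)\cdot n)$.*

*Proof.* Let $\|u^j-u\|_{\mathbb X}\to0$, and suppose that $\mathcal R(u^j)$ has a finite limit. Along a subsequence, $H(u^j)\rightharpoonup H(u)+h$ in $L^2$ and $\|K(u^j)-K(u)\|^2\to\Delta$ for some $h$ and $\Delta$. By Lemma 4.2, $J(u^j)-J(u)\to h$ in distributions, and
$$\lim_j\mathcal R(u^j)\ge\mathcal R_0(u)+\omega_K\Delta+\omega_H\|H(u)+h\|^2.\tag{4.3}$$

We use the algebraic identity
$$\kappa\,J(u)\cdot n=\big((v_1-v_2)\cdot n\big)^2-\frac1{\rho_1\rho_2}\big((\rho_1v_1-\rho_2v_2)\cdot n\big)^2.\tag{4.4}$$
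Integrate it against $\psi\in C_c^\infty(\Sigma)$ with $0\le\psi\le1$, for $u^j$ and for $u$. Since $K(u^j)\rightharpoonup K(u)$, the integral of the first square exceeds its value at $u$ by at most $\Delta+o(1)$. The integral of the second square is lower semicontinuous under convergence in distributions, because
$$\int\psi w^2=\sup_{\phi\in C_c^\infty}\int\psi(2w\phi-\phi^2).$$
Therefore $\int_\Sigma\psi\,\kappa h\cdot n\le\Delta$. Taking the supremum over $\psi$ gives $\int_\Sigma(\kappa h\cdot n)_+\le\Delta$. The claim follows from (4.3) and (3.1) with $s=h\cdot n$. ∎

### 4.3. Oscillating boundary layers

A *patch* is an open set $\Gamma'\subset\Gamma$ whose closure is compact and lies in one coordinate chart. Let $\vartheta$ be a smooth real function near $\overline{\Gamma'}$ whose surface gradient $\xi$ does not vanish. Write $k:=|\xi|$, $\hat\xi:=\xi/k$ and $\mathrm i:=\sqrt{-1}$, and set
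$$\gamma_i:=\sqrt{k^2+\mathrm i/\nu_i},\qquad a_i:=\mu_i(\gamma_i+k),\qquad\beta_i:=\mu_i(\gamma_i-k),\qquad c_i:=a_i\gamma_i/k,$$
with $\operatorname{Re}\gamma_i>0$. Since $\arg\gamma_i\in(0,\pi/4)$ and $\beta_i=\mathrm i\rho_i/(\gamma_i+k)$, we have
$$\arg a_i\in(0,\pi/4),\qquad\arg\beta_i\in(\pi/4,\pi/2),\qquad\mathrm i\rho_i=2k\beta_i+\beta_i^2/\mu_i.\tag{4.5}$$

Given complex amplitudes $\alpha_i,\zeta_i\in C_c^\infty(\Gamma'\times(0,T))$, define
$$Z_i:=\alpha_i\hat\xi+\zeta_in,\qquad M:=\tfrac12\operatorname{Re}\big(\rho_1\bar\zeta_1Z_1-\rho_2\bar\zeta_2Z_2\big),$$
$$\mathcal T:=\big[a_1\alpha_1+a_2\alpha_2-\mathrm i(\beta_1\zeta_1-\beta_2\zeta_2)\big]\hat\xi+\big[\mathrm i(\beta_1\alpha_1-\beta_2\alpha_2)+c_1\zeta_1+c_2\zeta_2\big]n.\tag{4.6}$$

**Lemma 4.4.** *Let $u$ be smooth and $\theta:=\lambda\vartheta+\lambda^2t$. There are $u^\lambda\in\mathbb V$ such that, as $\lambda\to\infty$,*
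$$\|u^\lambda-u\|_{\mathbb X}\to0,\qquad\mathcal R_0(u^\lambda)\to\mathcal R_0(u)+\tfrac12\omega_K\|Z_1-Z_2\|^2,$$
*and, uniformly on $\Sigma$,*
$$H(u^\lambda)=H(u)+\lambda\operatorname{Re}\big(\mathcal Te^{\mathrm i\theta}\big)+M+O(\lambda^{-1}).$$

*Proof.* We work in one phase, in a thin neighborhood of the patch, and omit the index $i$ from the coefficients. Let $y:=\operatorname{dist}(x,\Gamma)$ and $\mathbf e:=\nabla y$, so that $\mathbf e=-n_i$ on $\Gamma$. Extend $\vartheta$ constantly along normals, so that $\xi:=\nabla\vartheta\perp\mathbf e$. Extend the amplitudes smoothly with a cutoff.

A *profile* is a real trigonometric polynomial in $\theta$ whose coefficients are smooth functions of $(x,t,Y)$, $Y\ge0$, compactly supported in $(x,t)$ and rapidly decreasing in $Y$ with all derivatives. We add to $(v_i,p_i)$ the pair
$$z=Z^0+\lambda^{-1}Z^1,\qquad q=\lambda P^0+P^1,$$
where the four profiles are evaluated at $Y=\lambda y$ and $\theta=\lambda\vartheta+\lambda^2t$.

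Let $\nabla^0:=\xi\partial_\theta+\mathbf e\partial_Y$. Let $\sigma^0(Z,P)$ be the stress formed with $\nabla^0$ in place of $\nabla$, and put
$$\mathcal S(Z,P):=\rho\partial_\theta Z-\nabla^0\cdot\sigma^0(Z,P).$$
The changes in the momentum residual and in the traction are
$$\lambda^2\mathcal S(Z^0,P^0)+\lambda\big[\mathcal S(Z^1,P^1)+G\big]+O\big((1+\lambda y)^{-1}\big),\tag{4.7}$$
$$-\lambda\sigma^0(Z^0,P^0)\mathbf e+\big[S-\sigma^0(Z^1,P^1)\mathbf e\big]+O(\lambda^{-1}).\tag{4.8}$$
Here $S$ and $G-\rho Z^0\cdot\nabla^0Z^0$ are linear differential expressions in $(Z^0,P^0)$ with smooth coefficients that do not depend on $\theta$ or $Y$.

*The leading term.* Write $Z_i=\alpha\hat\xi+\zeta\mathbf e$, so that $\zeta=-\zeta_1$ in $\Omega_1$ and $\zeta=\zeta_2$ in $\Omega_2$. Take
$$Z^0=\operatorname{Re}\Big(\big[A(\mathrm i\hat\xi-\mathbf e)e^{-kY}+B(\gamma\hat\xi+\mathrm ik\mathbf e)e^{-\gamma Y}\big]e^{\mathrm i\theta}\Big),\qquad P^0=\operatorname{Re}\Big(-\frac{\mathrm i\rho A}ke^{-kY+\mathrm i\theta}\Big),$$
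where
$$A=\frac{\mathrm ik\alpha-\gamma\zeta}{\gamma-k},\qquad B=\frac{\alpha+\mathrm i\zeta}{\gamma-k}.$$
Substitution gives $\mathcal S(Z^0,P^0)=0$ and $\nabla^0\cdot Z^0=0$. At $Y=0$ it gives $Z^0=\operatorname{Re}(Z_ie^{\mathrm i\theta})$ and
$$-\sigma^0(Z^0,P^0)\mathbf e=\operatorname{Re}\Big(\big[(a\alpha+\mathrm i\beta\zeta)\hat\xi+(c\zeta-\mathrm i\beta\alpha)\mathbf e\big]e^{\mathrm i\theta}\Big).$$
The sum of these tractions over both phases is $\operatorname{Re}(\mathcal Te^{\mathrm i\theta})$.

*The corrector.* We do not need $Z^1$ to be divergence free. Choose $P^1:=\mu\nabla^0\cdot Z^1$. Then
$$\mathcal S(Z^1,P^1)=\big(\rho\partial_\theta-\mu k^2\partial_\theta^2-\mu\partial_Y^2\big)Z^1,\qquad\sigma^0(Z^1,P^1)\mathbf e=\mu\big(\partial_Y+\Xi\,\partial_\theta\big)Z^1,$$
where $\Xi:=\xi\otimes\mathbf e-\mathbf e\otimes\xi$ is real and antisymmetric. We treat each Fourier mode $e^{\mathrm im\theta}$, $|m|\le2$, separately.

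For $m\ne0$, let $\eta_m:=\sqrt{m^2k^2+\mathrm im/\nu}$ with positive real part. For any vector $C_m(x,t)$, the function
$$Z^1_m=-\frac1{2\mu\eta_m}\int_0^\infty e^{-\eta_m|Y-Y'|}G_m(Y')\,\mathrm dY'+C_me^{-\eta_mY}$$
annihilates the $m$-th mode of the bracket in (4.7). The matrix $\eta_mI-\mathrm im\Xi$ is invertible, since $\mathrm i\Xi$ is Hermitian and $\eta_m$ is not real. We can therefore choose $C_m$ so that the $m$-th mode of the bracket in (4.8) vanishes too.

For $m=0$, denote the mean in $\theta$ by $\langle\cdot\rangle$. We have $\langle S\rangle=0$ and $\langle G\rangle=\rho\,\partial_Y\langle(Z^0\cdot\mathbf e)Z^0\rangle$. Take the decaying solution of
$$\mu\,\partial_Y\langle Z^1\rangle=\rho\langle(Z^0\cdot\mathbf e)Z^0\rangle .$$
The bracket in (4.7) is now zero, and the bracket in (4.8) equals $\rho_i\langle(Z^0\cdot n_i)Z^0\rangle$. The sum of the latter over both phases is $M$, which proves the formula for $H(u^\lambda)$.

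*The remaining terms.* The change in $F_i$, as well as $z$, $\nabla\cdot z$ and $P^1$, is $O((1+\lambda y)^{-1})$ and tends to zero in $L^2(Q_i)$. An integration by parts in time gives $\int_0^t\lambda P^0\,\mathrm dt'=O(\lambda^{-1})$. The boundary and initial values do not change. Finally,
$$K(u^\lambda)=K(u)+\operatorname{Re}\big((Z_1-Z_2)e^{\mathrm i\theta}\big)+O(\lambda^{-1}),$$
and the Riemann–Lebesgue lemma gives the limit of $\mathcal R_0(u^\lambda)$. ∎

**Proposition 4.5.** *For every compact $\Gamma_0\subset\Gamma$ there is a constant $C$ such that $\Pi(h)\le C\|h\|_{L^1(\Sigma)}$ for all $h\in L^2(\Sigma)^d$ that vanish outside $\Gamma_0\times(0,T)$.*

*Proof.* By subadditivity it suffices to treat one patch $\Gamma'$, with coordinates $x^1,\dots,x^{d-1}$. Call a bounded vector field $w$ on $\Gamma'$ *admissible* if, for some $C$,
$$\Pi(sw)\le C\|s\|_{L^1}\qquad\text{for all }0\le s\in L^2(\Gamma'\times(0,T)).$$
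By lower semicontinuity it is enough to check this for $s=b^2$ with $b$ real, smooth and compactly supported. Admissible fields are closed under addition and under multiplication by bounded nonnegative functions.

By (4.5), $a_1\beta_2+a_2\beta_1$ has positive imaginary part. Thus, for given $(\zeta_1,\zeta_2)$, the equation $\mathcal T=0$ determines $(\alpha_1,\alpha_2)$ as smooth functions of $k$. For $(\zeta_1,\zeta_2)=(1,0)$ we find
$$\alpha_1=\frac{\mathrm i(\beta_1\beta_2+a_2c_1)}{a_1\beta_2+a_2\beta_1},\qquad k\alpha_1\to\frac{e^{3\pi\mathrm i/4}}{2\sqrt{\nu_1}}\quad\text{as }k\to0 .$$
Use the phases $\vartheta=\pm\eta x^l$, with $\eta>0$ so small that $\operatorname{Re}\alpha_1<0$ on $\overline{\Gamma'}$. Denote their directions by $\pm\hat\xi^l$.

Multiply all four amplitudes by $b$, and apply Lemma 4.4 and Lemma 4.1 with $h^j=0$. This shows that the fields $n\pm(\operatorname{Re}\alpha_1)\hat\xi^l$ are admissible, and hence so is $n$. The same argument with $(\zeta_1,\zeta_2)=(0,1)$ shows that $-n$ is admissible. It follows that $\pm\hat\xi^l$ are admissible. Every $h$ is a combination of $\pm n$ and $\pm\hat\xi^l$ with nonnegative coefficients bounded by $C|h|$. ∎

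### 4.4. Tangential forces

We next show that tangential forces cost nothing. A tangential impulse creates a shear layer whose speed on $\Gamma$ decays like $t^{-1/2}$. Blowing fluid into this layer adds momentum at a rate proportional to the product of the blowing speed and the speed of the layer. Since $t^{-1/2}$ just fails to be square integrable, a blowing that is small in $L^2$ can supply almost all of the momentum. The following lemma gives the one-dimensional profile.

**Lemma 4.6.** *Let $N$ be a large integer and $\tau:=T/N$. Write $t=j\tau+s$ with $j$ an integer and $0<s\le\tau$, and put $r:=y+\sqrt s$. There are $X\in C^\infty([0,T])$, vanishing near $t=0$, and $\Psi\in C^\infty([0,\infty)\times[0,T])$ such that, with $V:=X'$ and $C$ independent of $N$,*
$$\mathcal P\Psi=0,\qquad\text{where }\ \mathcal P:=\partial_t+V\partial_y-\partial_y^2,\tag{4.9}$$
$$|X|\le\sqrt s,\qquad|\partial_y^m\Psi|\le C\tau r^{-m}\quad(m=0,1,2),\tag{4.10}$$
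$$\|V\|_{L^2(0,T)}^2+\|\Psi_{yy}(0,\cdot)+1\|_{L^1(0,T)}\le C\tau.\tag{4.11}$$

*Proof.* Let $E(y,t):=\operatorname{erfc}\big(y/(2\sqrt t)\big)$ for $t>0$, and $E:=0$ for $t\le0$. Outside the half-line $\{t=0,\ y\le0\}$, this is a smooth solution of $E_t=E_{yy}$. For $t>0$,
$$E_{yy}=\frac{y\,e^{-y^2/4t}}{2\sqrt\pi\,t^{3/2}},\qquad|\partial_y^mE|\le C_m(|y|+\sqrt t)^{-m}.\tag{4.12}$$

*Step 1: one impulse.* Put $L:=\tau^{-4}$, $\epsilon:=\tau^2$, $\delta:=\epsilon e^{-L}$ and $\Lambda:=\log(\sqrt t/\delta)$, so that $\mathrm dt/t=2\,\mathrm d\Lambda$. Choose a smooth function $0\le\chi\le1$ that is supported in $[\sqrt L,L]$, equals $1$ on $[\sqrt L+1,L-1]$, and satisfies $|\chi'|\le2$. Define
$$\Theta(y,t):=\frac1L\int_\delta^\epsilon E(y+\ell,t)\,\frac{\mathrm d\ell}\ell,\qquad X_0(t):=\frac{\sqrt{\pi t}}\Lambda\,\chi(\Lambda).$$
The function $X_0$ is supported in a compact subset of $(0,\epsilon^2]$, and we extend it by zero. It satisfies $0\le X_0\le\frac12\min(\sqrt t,\epsilon)$ and
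$$\int_0^\infty|X_0'|^2\,\mathrm dt\le C\int_{\sqrt L}^\infty\Lambda^{-2}\,\mathrm d\Lambda\le CL^{-1/2}.\tag{4.13}$$

By (4.12),
$$\Theta_{yy}(0,t)=\frac{E(\delta,t)-E(\epsilon,t)}{2Lt}.$$
As a function of $\Lambda$, the numerator differs from the indicator function of $[0,L]$ by at most $C(e^{-|\Lambda|}+e^{-|\Lambda-L|})$.

The function $g:=E_{yyy}(\cdot,1)$ is Lipschitz and integrable, and $g(0)=1/(2\sqrt\pi)$. For $1\le\Lambda\le L$ and $|y|\le\sqrt{\pi t}/\Lambda$, we split the following integral at $\ell=1$ and obtain
$$\Theta_{yyy}(y,t)=\frac1{Lt^{3/2}}\int_{e^{-\Lambda}}^{e^{L-\Lambda}}g\Big(\frac y{\sqrt t}+\ell\Big)\frac{\mathrm d\ell}\ell=\frac1{Lt^{3/2}}\Big(\frac\Lambda{2\sqrt\pi}+O(1)\Big).$$
The mean value theorem now gives
$$\Theta_{yy}(-X_0(t),t)=\frac1{2Lt}\Big[E(\delta,t)-E(\epsilon,t)-\chi(\Lambda)+O\big(\chi(\Lambda)/\Lambda\big)\Big].$$
Therefore
$$\int_0^\infty|\Theta_{yy}(-X_0(t),t)|\,\mathrm dt\le\frac CL\big(\sqrt L+\log L\big)\le CL^{-1/2}.\tag{4.14}$$

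*Step 2: a train of impulses.* Let $X(t):=X_0(s)$, which is smooth because $\epsilon^2<\tau$. Define
$$\Psi(y,t):=\tau\sum_{l=0}^{N-1}\Theta\big(y-X(t),t-l\tau\big)-\int_0^tE\big(y-X(t)+\epsilon,t'\big)\,\mathrm dt'.$$
This function is smooth for $y\ge0$, because $X$ vanishes near each time $l\tau$ and $X\le\epsilon/2$. It is a solution of the heat equation evaluated at $y-X(t)$, so (4.9) holds.

To prove (4.10), put $y':=y-X+\epsilon>y$ and $g_m(t'):=\partial_y^mE(y',t')$. Then
$$\begin{aligned}\partial_y^m\Psi={}&\tau\,\partial_y^m\Theta(y-X,s)+\tau\sum_{l=1}^j\big[\partial_y^m\Theta(y-X,s+l\tau)-g_m(s+l\tau)\big]\\&+\Big[\tau\sum_{l=1}^jg_m(s+l\tau)-\int_s^tg_m\Big]-\int_0^sg_m .\end{aligned}$$
Each of the four terms is at most $C\tau r^{-m}$ in absolute value:

- For the first, this follows from (4.12) and $X\le\sqrt s/2$.
- The second is at most $CT\epsilon(y+\sqrt\tau)^{-m-1}$, by the mean value theorem.
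- The third is at most $\tau\int_s^\infty|g_m'|$. For $m=0$ this integral is at most $1$, by monotonicity. For $m=1,2$ it is at most $Cr^{-m}$, by (4.12) and $g_m'=g_{m+2}$.
- The fourth is at most $Csr^{-m}$. For $m=0,1$ this follows from (4.12). For $m=2$ the integral equals $E(y',s)\le e^{-y'^2/4s}$.

Finally,
$$\Psi_{yy}(0,t)+1=\tau\,\Theta_{yy}(-X_0(s),s)+\tau\sum_{l=1}^j\Theta_{yy}(-X,s+l\tau)+\big[1-E(\epsilon-X,t)\big].$$
By (4.14), the first term has $L^1$ norm at most $CTL^{-1/2}$. Since $|E_{yy}|\le|y|t^{-3/2}$, the second is bounded by $C\epsilon\tau^{-1/2}$. The third is bounded by $\epsilon/\sqrt t$. Also, (4.13) gives $\|V\|^2\le CNL^{-1/2}=CT\tau$. This proves (4.11). ∎

**Proposition 4.7.** *If $h\in L^2(\Sigma)^d$ and $h\cdot n=0$, then $\Pi(h)=0$.*

*Proof.* By lower semicontinuity, we may assume that $h\in C_c^\infty(\Sigma)^d$. Fix a smooth $u$, and take $X,V,\Psi$ from Lemma 4.6. Set
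$$W:=\Psi_y,\qquad\varrho:=\tau/r+|V| .$$
The constants below may depend on $u$ and $h$, but not on $N$.

We again work in one phase and omit the index $i$. Now let $y:=\operatorname{dist}(x,\Gamma)/\sqrt\nu$ and $\mathbf m:=\nu\nabla y$, in a neighborhood of the support of $h$ so thin that $y$ is smooth and $y\le1$. Let $A$ be the extension of
$$\frac h{\sqrt{\rho_1\mu_1}+\sqrt{\rho_2\mu_2}}$$
that is constant along normals, multiplied by a cutoff in $y$ equal to $1$ near $\Gamma$. Let $\phi(x)$ be $\nu y$ multiplied by a smooth cutoff that equals $1$ near the spatial support of $A$. The blowing is the potential flow $b:=V\nabla\phi$. Thus $\phi=0$ on $\Gamma$, and $b=V\mathbf m$ near the support of $A$.

Call a field *tangential* if it is orthogonal to $\nabla y$. Define
$$\mathcal Dw:=\partial_tw+(v+b)\cdot\nabla w+w\cdot\nabla(v+b)-\nu\Delta w .$$
For a fixed smooth field $B$ supported in the support of $A$, and any scalar function $f(y,t)$, the chain rule gives
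$$\mathcal D(Bf)=B\,\mathcal Pf+(\mathcal G_1B)f_y+(\mathcal G_2B)Vf+O(|f|),\tag{4.15}$$
where
$$\mathcal G_1B:=(v\cdot\nabla y-\nu\Delta y)B-2\,\mathbf m\cdot\nabla B,\qquad\mathcal G_2B:=\mathbf m\cdot\nabla B+B\cdot\nabla\mathbf m .$$
The field $A$ is tangential. So are $A_1:=\mathcal G_1A$ and $A_2:=\mathcal G_2A$, since $\mathbf m$ has constant length and is constant along normals. Write $A\cdot\nabla A=A_3+\varkappa\nabla y$ with $A_3$ tangential.

We obtain $u^N$ by adding to $(v_i,p_i)$ the pair $(z,q)$, where $z:=b+w$ and
$$w:=AW+\tfrac12A_1(y-X)W-A_2XW+\tfrac12A_3\Psi^2,$$
$$q:=\mu\nabla\cdot z-\rho V'\phi-\tfrac12\rho|b|^2+\rho\varkappa\int_y^1W^2\,\mathrm dy' .$$

*The bulk residuals.* By (4.9),
$$\mathcal PW=0,\qquad\mathcal P\big((y-X)W\big)=-2W_y,\qquad\mathcal P(XW)=VW,\qquad\mathcal P(\Psi^2)=-2W^2 .$$
By (4.10), $W=O(\tau/r)$. The three functions $(y-X)W$, $XW$ and $\Psi^2$ are $O(\tau)$, and their $y$-derivatives are $O(\tau/r)$. When (4.15) is applied to $w$, the terms $A_1W_y$ and $A_2VW$ cancel, and we get
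$$\mathcal Dw=-A_3W^2+O(\varrho).$$
Since $w$ is tangential, the operator $w\cdot\nabla$ annihilates functions of $(y,t)$. Hence
$$w\cdot\nabla w=(A_3+\varkappa\nabla y)W^2+O(\varrho),\qquad\nabla\cdot z=O(\varrho).$$

The term $\mu\nabla\cdot z$ in $q$ reduces the viscous term to $-\mu\Delta z$. The next two terms in $q$ cancel $\rho(\partial_tb+b\cdot\nabla b)$. Consequently,
$$\begin{aligned}\rho^{-1}\big(F_i(u^N)-F_i(u)\big)&=\big(v\cdot\nabla b+b\cdot\nabla v-\nu\Delta b\big)+\mathcal Dw+w\cdot\nabla w+\nabla\Big(\varkappa\int_y^1W^2\,\mathrm dy'\Big)\\&=O(\varrho).\end{aligned}$$
Moreover,
$$\int_0^T\!\!\int_0^1\varrho^2\,\mathrm dy\,\mathrm dt\le2N\tau^2\int_0^\tau s^{-1/2}\,\mathrm ds+2\|V\|^2\le C\tau .$$
Thus $z$, $\nabla\cdot z$ and the change in $F_i$ tend to zero in $L^2(Q_i)$. So does $\int_0^tq\,\mathrm dt'$, because $\int_0^tV'=V(t)$ and $\int_0^tV^2\le C\tau$. In particular, $\|u^N-u\|_{\mathbb X}\to0$.

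*The interface residuals.* On $\Gamma$ we have $z=AW(0,t)+O(\tau+|V|)$, and the first term is the same in both phases. Hence $K(u^N)\to K(u)$ in $L^2(\Sigma)$. The boundary and initial values do not change, so $\mathcal R_0(u^N)\to\mathcal R_0(u)$.

Since $\phi=0$ and $n_i=-\sqrt{\nu_i}\,\nabla y$ on $\Gamma$, the traction $\sigma_in_i$ changes by
$$-\sqrt{\rho_i\mu_i}\,\Psi_{yy}(0,t)A+O\big(\tau/\sqrt s+|V|+V^2\big).$$
Sum over $i$ and use (4.11). The field $h^N:=h-\big(H(u^N)-H(u)\big)$ then satisfies $\|h^N\|_{L^1(\Sigma)}\le C\sqrt\tau$. It is bounded for each $N$, and its spatial support lies in a compact subset of $\Gamma$ independent of $N$. Proposition 4.5 gives $\Pi(h^N)\to0$, and Lemma 4.1 gives $\Pi(h)=0$. ∎

### 4.5. Normal forces and the proof of Theorem 3.1

We can now use oscillating layers with an arbitrarily large tangential traction. This freedom lets us choose the two normal amplitudes independently. In particular, we can choose them so that they contribute nothing to the second square in (4.4).

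**Proposition 4.8.** *If $(\rho_1,\mu_1)\ne(\rho_2,\mu_2)$, then, for all $h\in L^2(\Sigma)^d$,*
$$\Pi(h)\le\omega_K\int_\Sigma(\kappa\,h\cdot n)_+ .$$

*Proof.* We first show that $\beta_1\ne\beta_2$ for every $k>0$. If both were equal to $\beta$, then (4.5) would give
$$\mathrm i(\rho_1-\rho_2)=\beta^2\big(\mu_1^{-1}-\mu_2^{-1}\big),\qquad\operatorname{Re}\beta^2<0 .$$
This forces $\mu_1=\mu_2$ and then $\rho_1=\rho_2$, contrary to the assumption.

Fix a patch and a phase. Let $\zeta_1,\zeta_2$ be arbitrary real amplitudes, and take
$$\alpha_1=\alpha_2=\frac{\mathrm i(c_1\zeta_1+c_2\zeta_2)}{\beta_1-\beta_2}.$$
By (4.6), $\mathcal T\cdot n=0$. Apply Lemma 4.4, and let $h^\lambda$ be the negative of the tangential part of $\lambda\operatorname{Re}(\mathcal Te^{\mathrm i\theta})+M$. Proposition 4.7 gives $\Pi(h^\lambda)=0$ for every $\lambda$. By Lemma 4.1,
$$\Pi\big(\tfrac12(\rho_1\zeta_1^2-\rho_2\zeta_2^2)\,n\big)\le\tfrac12\omega_K\|\zeta_1-\zeta_2\|^2.\tag{4.16}$$

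Let $b$ be real, smooth and compactly supported in $\Gamma'\times(0,T)$. If $\kappa\ne0$, the choices $\zeta_i=b/\rho_i$ and $\zeta_i=b$ in (4.16) give, respectively,
$$\Pi\big(\tfrac12\kappa b^2n\big)\le\omega_K\int_\Sigma\tfrac12\kappa^2b^2,\qquad\Pi\big(-\tfrac12\rho_1\rho_2\kappa b^2n\big)=0 .$$
If $\kappa=0$, take $\zeta_1=(R\pm R^{-1})b$ and $\zeta_2=(R\mp R^{-1})b$, and let $R\to\infty$. This gives $\Pi(\pm2\rho_1b^2n)=0$.

In both cases, lower semicontinuity yields $\Pi(sn)\le\omega_K\int_\Sigma(\kappa s)_+$ for every $s\in L^2$ of one sign that vanishes outside a patch. If $h$ vanishes outside a compact subset of $\Gamma$, split it into its tangential part and finitely many such normal pieces, carried by disjoint measurable sets. Subadditivity and Proposition 4.7 give the claim for this $h$. The general case follows by exhausting $\Gamma$ and using lower semicontinuity once more. ∎

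*Proof of Theorem 3.1.* The lower bound is Proposition 4.3. For the upper bound, let $s(x,t)$ be the minimizer in (3.1) for the argument $H(u)\cdot n$. It is measurable and satisfies $|s|\le|H(u)\cdot n|$. Let $h\in L^2(\Sigma)^d$ have normal component $s$ and tangential part opposite to that of $H(u)$. By (4.1) with $g=0$ and Proposition 4.8,
$$\overline{\mathcal R}(u)\le\mathcal R^h(u)+\Pi(h)\le\mathcal R_0(u)+\int_\Sigma\Big[\omega_H\big(H(u)\cdot n+s\big)^2+\omega_K(\kappa s)_+\Big].$$
The last integrand is $\Phi(H(u)\cdot n)$. ∎

## 5. Examples

Both examples use the geometry of the numerical experiments in [1]. Thus $\Omega=(0,3)^2$, the subdomain $\Omega_2$ is the unit disc centered at $(1.5,1.5)$, and $T=1$. All data are zero, so that $u=0$ is an exact solution.

### 5.1. Example 1: A pressure offset in the heavier fluid

Let $\rho_2>\rho_1$, and take $v_1=v_2=0$, $p_1=0$ and $p_2=c\in\mathbb R$. Then $\mathcal R_0(u)=0$ and $H(u)=cn$, so
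$$\mathcal R(u)=2\pi\omega_Hc^2,\qquad\overline{\mathcal R}(u)=2\pi\Phi(c).$$
Every excess pressure $c>0$ in the disc is therefore a limit of networks with vanishing loss, while no deficit $c<0$ is. The relaxed loss of a deficit is at most $2\pi\omega_K\kappa|c|$, however large $\omega_H$ is.

### 5.2. Example 2: A swirling flow

Here the densities and viscosities are arbitrary and may coincide. In polar coordinates $(r,\theta)$ about the center of the disc, let
$$v_i=w_i(r,t)\,e_\theta,\qquad p_i=\rho_i\int_1^rw_i^2\,\frac{\mathrm dr'}{r'},$$
$$w_1=\lambda^2e^{\lambda^2(t-1)}\frac{\mathrm K_1(\lambda r/\sqrt{\nu_1})}{\mathrm K_1(\lambda/\sqrt{\nu_1})},\qquad w_2=\lambda^2e^{\lambda^2(t-1)}\frac{\mathrm I_1(\lambda r/\sqrt{\nu_2})}{\mathrm I_1(\lambda/\sqrt{\nu_2})},$$
where $\mathrm I_1$ and $\mathrm K_1$ are the modified Bessel functions. These fields solve the Navier–Stokes equations in each phase. Their velocities agree on $\Gamma$, and $H(u)$ is tangential.

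As $\lambda\to\infty$, the boundary and initial residuals are exponentially small. Proposition 4.7 therefore gives $\overline{\mathcal R}(u)\le\mathcal R_0(u)\to0$. On the other hand, $|v_1|$ is comparable to $\lambda^2$ for $1<r<1+\lambda^{-1}$ and $1-\lambda^{-2}<t<1$, so that $\|v_1\|^2\ge c\lambda$. Hence there are networks whose loss tends to zero and whose velocity error tends to infinity.

It follows that the stability hypothesis in [1, Assumption 4.1] cannot hold for this problem with a constant independent of the approximation. This is so for all exponents and for every norm that controls the velocity in $L^2$. There is no conflict with [1, Theorem 4.5], whose constants depend on the networks.

## 6. Conclusions

We have computed the relaxation of the LS functional of the DNN/meshfree method for two distinct fluids separated by a stationary interface. Strong limits of networks with vanishing loss inherit the bulk equations and the boundary, initial and kinematic conditions. Of the balance of forces they inherit only a sign condition on the normal component, and this places no restriction on the limiting velocity. The effect belongs to the continuous loss, so more accurate quadrature on the interface does not remove it. Including the convective flux in the dynamic residual restores lower semicontinuity.

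The sequences constructed here contain extremely small scales, and we make no claim that a particular optimizer finds them. They show that any convergence theory for the unmodified loss must use more information than its value. The normal part of the relaxation for identical fluids remains open, as do the corresponding questions for exactly divergence-free networks and for the fluid-structure losses of [1].
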